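# Matching Measurement Bounds for Black-box Phase Retrieval from the Distortion–Rate Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of compression codes can serve as a prior for recovering $x\in\mathbb C^n$ from the magnitudes of $m$ noiseless Gaussian measurements. Bakhshizadeh, Maleki and Jalali showed that exhaustive search succeeds with about $\kappa$ measurements, where $\kappa$ is the $\alpha$-dimension of the family. Their polynomial-time guarantee needs order $\kappa^2\log^2 n$ measurements and a good initial point, and they asked whether the gap is inherent. We study this question for algorithms that have no initial point and use a nearest-codeword encoder and a decoder as black boxes.

We introduce an explicit functional of the whole distortion–rate curve, and an algorithm that succeeds for every family of codes once $m$ exceeds a constant multiple of it. We then prove an unconditional lower bound of the same order for the worst family obeying that curve. The lower bound is capped at order $n/\log^2 n$ and excludes curves that fall very quickly. The two bounds match after constant-factor changes in the accuracy and in the logarithm of the number of calls.

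For the curve $2^{-r/\kappa}$, the number of measurements necessary and sufficient for a small relative error $\varepsilon$ with $T$ calls is
$$\Theta\Big(\frac{\kappa^2}{\log T}+\kappa\log\frac1\varepsilon\Big),$$
provided that $T\ge n^C$, $\kappa\ge C\log T\log n$, and the displayed quantity is at most $n/\log^2 n$.

## I. Introduction

### A. Motivation

Let $x$ belong to a class $\mathcal Q\subset\mathbb C^n\setminus\{0\}$, and suppose that we observe
$$y=|Ax|,\qquad A\in\mathbb C^{m\times n}.$$
The class is unknown, but we can run a compression code that works well on it. Since the global phase is lost, we measure the error by $\operatorname{dist}(z,x)=\min_\theta\|z-e^{\mathrm i\theta}x\|$.

Bakhshizadeh, Maleki and Jalali [1] proposed two methods for this problem. COPER searches the whole codebook, and needs only slightly more measurements than the $\alpha$-dimension $\kappa$ of the codes. GD-COPER is a projected gradient method. From a good initial point, it is guaranteed to reach error $O(\varepsilon)$ with order $\kappa^2\log^2(1/\varepsilon)$ measurements. The authors of [1] left initialization open, and they suspected that the square is the price of polynomial time. This leads to three questions.

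1. Can the black box itself supply the initial point?
2. Is the square unavoidable?
3. Which property of the codes governs the number of measurements when the number of calls is limited?

### B. Background on compression algorithms

For each integer rate $r\ge8$ we are given a decoder $\mathcal D_r:\{0,1\}^r\to\mathbb C^n$ with range $\mathcal C_r$, and an encoder $\mathcal E_r:\mathbb C^n\to\{0,1\}^r$. As in the analysis of GD-COPER, we assume that $\mathcal P_r=\mathcal D_r\circ\mathcal E_r$ returns a nearest codeword, and that $\mathcal Q$ is closed under changes of global phase. We do not assume that signals or codewords have unit norm.

Let $\delta(r)\in(0,1]$ be nonincreasing and tend to zero. The family *obeys the curve* $\delta$ if
$$\|x-\mathcal P_r(x)\|\le\delta(r)\|x\|\qquad\text{for all }x\in\mathcal Q\text{ and all }r.$$
We write
$$q(r)=1-\delta(r)^2,\qquad r(\varepsilon)=\min\{r:\delta(r)\le\varepsilon\}.$$
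Thus $q(r)$ is the fraction of the energy that $r$ bits are guaranteed to capture. The $\alpha$-dimension of the curve is $\limsup_{\varepsilon\to0}r(\varepsilon)/\log_2(1/\varepsilon)$. The basic curve of $\alpha$-dimension $\kappa$ is $\delta(r)=2^{-r/\kappa}$.

An *instance* consists of a class $\mathcal Q$, a family that obeys $\delta$ on it, and a signal $x\in\mathcal Q$. A *black-box algorithm* receives $A$ and $y$, and may know $\delta$. It may call the encoders and decoders adaptively, at any rates and on any inputs. It may be randomized, and its other computations are unrestricted.

We call $A$ *Gaussian* if its entries are i.i.d. $\mathcal{CN}(0,1)$. Its rows are $a_1^*,\dots,a_m^*$. We write $\hat z=z/\|z\|$ and $\operatorname{sgn}\zeta=\zeta/|\zeta|$. The letters $c,c',C,C'$ denote positive absolute constants, $\log$ is the natural logarithm, and $n\ge2$.

### C. Summary of our contributions

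Define
$$\Gamma(r)=\min_{r'>r}\frac{r'}{q(r')},\qquad M(\ell)=\max\Big\{\frac{\Gamma(r)}{q(r)}:\ r\ge\ell,\ q(r)<\frac12\Big\},\tag{1}$$
with $1/0=\infty$ and $\max\emptyset=0$. Note that $\Gamma$ is nondecreasing.

These quantities have a simple meaning. With $2^\ell$ calls we can list the codebook of rate $\ell$. Passing from a good codeword of rate $r$ to one of rate $r'$ takes about $r'/(q(r)q(r'))$ measurements. So $M(\ell)$ is the cost of the hardest step that cannot be avoided on the way up.

Our results concern the quantity
$$m^*=M(\ell)+r(\varepsilon).$$

- **Upper bound (Theorem 1).** For every family of codes, $O(m^*+\ell)$ Gaussian measurements give relative error $O(\varepsilon)$ with $2^\ell$ times polynomially many calls. The algorithm, multi-rate COPER (MR-COPER), needs neither an initial point nor knowledge of the curve.
- **Lower bound (Theorem 2 and Corollary 2).** Suppose that $\delta(r)\ge2^{-r/5}$ for all $r$, $\ell\ge C\log n$, $q(\ell)<1/2$, and $\min\{\Gamma(\ell),n\}\ge\ell\log n$. Then every algorithm with $2^{c\ell}$ calls needs $c\min\{m^*,n/\log^2n\}$ measurements to reach relative error $\varepsilon/3$ on all instances. No complexity assumption is used.
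- **The quadratic law (Corollary 3).** For $\delta(r)=2^{-r/\kappa}$ and $\ell<\kappa/2$, we have $m^*\asymp\kappa^2/\ell+\kappa\log(1/\varepsilon)$. In the range of the lower bound, both the square and a logarithmic dependence on the accuracy are necessary, but they add rather than multiply. The square comes entirely from the absence of an initial point.

### D. Related work

Compression codes were used as priors for linear measurements in [2], with an efficient algorithm in [3]. For phaseless measurements, [1] and [4] give dimension-based guarantees without regard to running time.

Efficient methods for general priors usually assume an informative starting point. Soltanolkotabi [5] proved that projected gradient methods then converge with a near-optimal number of measurements. Our last stage is a variant of his projected amplitude flow, analyzed with the projection inequality used in [1], and we claim no novelty for it. For generative priors, [6] analyzes a spectral initializer whose optimum is not known to be efficiently computable, and [7] analyzes projected power iterations from a correlated start. Global guarantees are known for networks with random weights [8].

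For $k$-sparse signals, $O(k^2\log n)$ measurements suffice in polynomial time [9]. The closest precursor of our upper bound is the work of Xu, Wang and Eldar [10] on sparse PCA. They enlarge the support between power steps and need $O(\max_p p\,s(p)^2\log n)$ samples, where $1/s(p)$ is the energy of the $p$ largest entries. We take the idea of gradual growth from them, and (1) extends their expression to arbitrary codes. Trading samples for time by enumerating seeds appears in [11]. Coarse-to-fine phase retrieval over known subspaces is studied in [12].

Earlier evidence for a quadratic barrier concerns sparse signals. It applies to particular convex programs [13] or to statistical query algorithms [14], or it rests on planted clique conjectures [15]. Mondelli and Montanari [16] showed that weak recovery without a prior needs about $n$ measurements. We need a quantitative statement of this kind, with a weak reference vector and exponentially small tails. Its proof uses the decomposition of spin systems of Bauerschmidt and Bodineau [17]. Random codebooks also underlie the query lower bounds for diffusion sampling in [18].

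To our knowledge, matching bounds in terms of the distortion–rate curve, and the unconditional quadratic law, are new.

### E. Organization of the paper

Sections II and III state the upper and lower bounds and give their main arguments. Section IV discusses the assumptions. Section V proves the lemmas on which those arguments rest.

## II. Theoretical Guarantees of MR-COPER

The algorithm has one integer parameter $\ell\ge8$. It uses absolute constants $\eta,c_0,C_0$, which are fixed in the proof. Take $m$ even, discarding a measurement if necessary, and put
$$R=\lfloor c_0m\rfloor,\qquad\gamma_r=C_0\sqrt{r/m},\qquad\nu=\|y\|/\sqrt m,$$
$$\Lambda=\{\nu(1+\eta)^j:\ 0\le j\le\lceil\log_{1+\eta}m\rceil\}.$$
Define
$$Y=\frac2m\sum_{l=1}^{m/2}\operatorname{sgn}(y_{2l-1}-y_{2l})\,\big(a_{2l-1}a_{2l-1}^*-a_{2l}a_{2l}^*\big),$$
$$\Phi(z)=z+(2I-\hat z\hat z^*)\,\frac1m\sum_{l=1}^m\big(y_l-|a_l^*z|\big)\operatorname{sgn}(a_l^*z)\,a_l.$$
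The *score* of $z\neq0$ is $\sigma(z)=\hat z^*Y\hat z$.

**MR-COPER.**

1. List $\mathcal C_\ell$ with the decoder, and let $\mathcal S$ be the set of its nonzero elements.
2. Repeat the following round $\lceil\log_2m\rceil$ times.
   - Compute $\mathcal P_r(\lambda Y\hat z)$ for all $z\in\mathcal S$, $\ell\le r\le R$ and $\lambda\in\Lambda$.
   - *Accept* a candidate produced at rate $r$ if it is nonzero and its score is at least $2\gamma_r$.
   - Replace $\mathcal S$ by the single highest-scoring candidate accepted so far. If there is none, stop and output $0$.
3. With $z$ the remaining element of $\mathcal S$, set $x_0=\mathcal P_R(\nu\hat z)$ and $x_{t+1}=\mathcal P_R(\Phi(x_t))$.

**Theorem 1.** *Fix an instance that obeys $\delta$. Let $A$ be Gaussian, $0<\varepsilon\le c$, and*
$$m\ge C\big(\ell+M(\ell)+r(\varepsilon)\big).$$
*With probability at least $1-2^{-\ell}$,*
$$\operatorname{dist}(x_t,x)\le(2^{-t}+6\varepsilon)\|x\|\qquad\text{for all }t\ge0.$$
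*Computing $x_t$ takes $O(2^\ell m\log^2m+t)$ calls and a number of arithmetic operations polynomial in $n,m,2^\ell,t$.*

We evaluate $M$ in two cases before giving the proof.

**Corollary 1.** *(i) If $q(\ell)\ge1/2$, then $O(\ell+r(\varepsilon))$ measurements suffice.*

*(ii) If $\delta(r)=2^{-r/\kappa}$ and $\ell<\kappa/2$, then $\Gamma(\ell)\ge\kappa/2$ and*
$$\frac{\kappa^2}{4\ell}\le M(\ell)\le\frac{2\kappa^2}{\ell}.$$
*Hence $O(\kappa^2/\ell+\kappa\log(1/\varepsilon))$ measurements suffice.*

*Proof.* In (i), $M(\ell)=0$. In (ii), $q(r)=1-4^{-r/\kappa}$ is concave and $q(\kappa/2)=1/2$. So $q(r)\le2r/\kappa$ for all $r$, and $q(r)\ge r/\kappa$ for $r\le\kappa/2$. The first bound gives $\Gamma\ge\kappa/2$. Choosing $r'=\lceil\kappa/2\rceil$ gives $\Gamma(r)\le2\kappa$ for $r<\kappa/2$. Substitute these bounds in (1). ∎

**Remark 1.** By (i), if $O(\log n)$ bits capture half of the energy, then polynomial-time recovery needs only $O(\log n+r(\varepsilon))$ measurements. Quadratic costs arise only when the energy is captured slowly at low rates.

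*Proof of Theorem 1.* The operation counts are immediate. Rescale so that $\|x\|=1$, and write $\rho(z)=|\hat z^*x|$.

Let $c_1\le1/2$ be the radius in Lemma 3, and set $\eta=(c_1/11)^2$. Take $C_0\ge1$ from Lemma 1. Choose $c_0$ so small that Lemma 3 applies and $\gamma_R\le\eta^2/4$. With $c=\eta$ and $C$ large, we have
$$R\ge\max\{\ell,M(\ell),r(\varepsilon)\},\qquad\delta(R)\le\varepsilon\le\eta.$$
The events of Lemmas 1 and 3 hold together with probability at least $1-2^{-\ell}$, and we work on them.

Lemma 2 provides the following step. Suppose that $\mathcal S$ contains a codeword $z$ of rate $j$, that $j,r\in[\ell,R]$, and that
$$p\le\min\{\rho(z)^2,q(r)\},\qquad\max\{\gamma_j,\gamma_r\}\le\eta\sqrt{p\,q(r)}.\tag{2}$$
Then the next round accepts a candidate of score at least $(1-7\eta)q(r)$.

*Step 1: a useful rate always exists.* For every $p'$ with $q(\ell)\le p'<1/2$, there is a rate $r\in(\ell,R]$ such that
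$$q(r)>p',\qquad\gamma_r\le\tfrac14\eta^2\sqrt{p'q(r)}.\tag{3}$$
Indeed, let $r_0\ge\ell$ be the largest rate with $q(r_0)\le p'$, and let $r>r_0$ attain $\Gamma(r_0)$. Then $q(r)>p'$, and
$$r=\Gamma(r_0)q(r)\le M(\ell)\,q(r_0)\,q(r)\le R\,p'q(r).$$

*Step 2: the first round.* Since $M(\ell)$ is finite, $q(\ell)>0$. The codeword $z=\mathcal P_\ell(x)$ is therefore nonzero, and $\rho(z)^2\ge q(\ell)$.

If $q(\ell)<1/2$, then (3) with $p'=q(\ell)$ gives (2) with $p=q(\ell)$. Otherwise (2) holds with $r=R$ and $p=1/2$. In both cases a candidate of score at least $(1-7\eta)q(\ell)$ is accepted. Like every accepted score, this score is at least $m^{-1/2}$.

*Step 3: the score doubles.* Let $z$ be the current best candidate, with rate $j$ and score $\sigma$. Acceptance and Lemma 1 give $\gamma_j\le\sigma/2$ and $\rho(z)^2\ge\sigma/2$.

Suppose that $\sigma<\eta^2/2$. By Step 2, $p'=\sigma/\eta^2$ lies in $[q(\ell),1/2)$. The rate $r$ from (3) satisfies $q(r)>\sigma/\eta^2$, and both $\gamma_j$ and $\gamma_r$ are at most $\eta\sqrt{\sigma q(r)/2}$. So (2) holds with $p=\sigma/2$, and the new score is at least $(1-7\eta)\sigma/\eta^2\ge2\sigma$.

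Thus $\sigma\ge\eta^2/2$ before the last round. At that point (2) holds with $r=R$ and $p=\eta^2/4$. The final score is therefore at least $1-8\eta$, and the final $z$ has $\rho(z)^2\ge1-9\eta$.

*Step 4: refinement.* Since $|\nu-1|\le\eta$, we have $\operatorname{dist}(\nu\hat z,x)\le\eta+\sqrt{18\eta}\le5\sqrt\eta$. The nearest-codeword property gives
$$\operatorname{dist}(x_0,x)\le2\operatorname{dist}(\nu\hat z,x)+\delta(R)\le c_1.$$
By Lemma 3, $\operatorname{dist}(x_{t+1},x)\le\frac12\operatorname{dist}(x_t,x)+3\varepsilon$ whenever $\operatorname{dist}(x_t,x)\le c_1$. As $6\varepsilon\le c_1$, induction completes the proof. ∎

## III. Lower Bounds for Black-box Algorithms

**Theorem 2.** *Suppose that $\delta(r')\ge2^{-r'/5}$ for all $r'$. Fix integers $r,\ell$ with $C\log n\le\ell\le\min\{r,n\}$, and a black-box algorithm that makes at most $2^{c\ell}$ calls. Assume one of the following.*

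*(a) $A$ is Gaussian, $q(r)<1/2$, $\min\{\Gamma(r),n\}\ge\ell\log n$, and*
$$m\le c\min\Big\{\frac{\Gamma(r)}{q(r)},\ \frac n{\log^2n}\Big\}.$$

*(b) $A$ has any distribution that does not depend on the instance, and $m\le c\min\{r,n\}$.*

*Then there is an instance obeying $\delta$ on which the output $x^\sharp$ satisfies*
$$\operatorname{dist}(x^\sharp,x)\ge\tfrac13\delta(r)\|x\|$$
*with probability at least $0.9$.*

We first combine this with Theorem 1.

**Corollary 2.** *Let $A$ be Gaussian and $\varepsilon\le c$. Suppose that $\delta(r)\ge2^{-r/5}$ for all $r$, $\ell\ge C\log n$, $q(\ell)<1/2$, and $\min\{\Gamma(\ell),n\}\ge\ell\log n$. Put $m^*=M(\ell)+r(\varepsilon)$.*

- *If $m\ge Cm^*$, then on every instance MR-COPER reaches relative error $7\varepsilon$, with probability at least $1-2^{-\ell}$, using $O(2^\ell m\log^2m)$ calls.*
- *If $m\le c\min\{m^*,n/\log^2n\}$, then every algorithm with $2^{c\ell}$ calls has relative error greater than $\varepsilon/3$ on some instance, with probability at least $0.9$.*

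*Proof.* We have $r(\varepsilon)>\ell$ and $r(\varepsilon)\ge5\log_2(1/\varepsilon)$, so the first part follows from Theorem 1. For the second part, if $M(\ell)\ge r(\varepsilon)$, use Theorem 2(a) at a rate that attains $M(\ell)$. Otherwise use Theorem 2(b) at $r=r(\varepsilon)-1$. In both cases $\delta(r)>\varepsilon$. ∎

**Corollary 3.** *Let $\delta(r)=2^{-r/\kappa}$, $T\ge n^C$, $\kappa\ge C\log T\log n$ and $\varepsilon\le c$. Suppose that*
$$m^\circ=\frac{\kappa^2}{\log T}+\kappa\log\frac1\varepsilon\le\frac n{\log^2n}.$$
*The least number of Gaussian measurements with which some algorithm making $T$ calls reaches relative error $\varepsilon$, with probability at least $1/2$ on every instance, is $\Theta(m^\circ)$.*

*Proof.* By Corollary 1, $M(\ell)\asymp\kappa^2/\ell$ and $\Gamma(\ell)\ge\kappa/2$ for both choices of $\ell$ below. For the upper bound, use Theorem 1 with $\ell=\lfloor\frac12\log_2T\rfloor$ and accuracy $\varepsilon/7$. Since $m=O(n)$, it makes at most $T$ calls. For the lower bound, use Corollary 2 with accuracy $3\varepsilon$ and $\ell$ a large constant multiple of $\log T$. ∎

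**Remark 2.** Take $T=n^a$ for a large fixed $a$, and $\varepsilon=1/n$. In the range of Corollary 3, the answer is then $\Theta_a(\kappa^2/\log n)$. So the suspicion voiced in [1] is correct for black-box algorithms without an initial point.

**Remark 3.** The $\alpha$-dimension alone does not determine the answer, because it ignores low rates. Changing $\delta$ at finitely many rates leaves the $\alpha$-dimension unchanged, but can move $M(\ell)$ from $0$ to $\infty$.

*Proof of Theorem 2.* The hard family is a random block quantizer. We show that the algorithm behaves exactly as it would if the true blocks were absent from the codebook. Write $q=q(r)$, $\delta=\delta(r)$ and $\Gamma=\Gamma(r)$.

*Step 1: parameters.* We use $k$ blocks of $b$ bits each.

- In case (a), let $b=\lfloor\ell/128\rfloor$ and $k=\lfloor\min\{\Gamma,n\}/(64b)\rfloor$.
- In case (b), let $b=\lfloor\min\{r,n\}/64\rfloor$ and $k=1$.

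Let $d=\lfloor(n-1)/k\rfloor$ and $N=kd$. In both cases,
$$\ell/256\le b\le r/2,\qquad d\ge32b,\qquad N\ge n/2.\tag{4}$$
In particular, $b/\log n$ is as large as we wish when $C$ is large. In case (a) we also have
$$k\ge\log n,\qquad64kb\le\Gamma,\qquad mq\le128c\,kb.\tag{5}$$
In case (b) we have $m\le128c\,b$.

*Step 2: the codes.* A *dictionary* is an array of words $w_{i,j}\in\mathbb C^d$, with $1\le i\le k$ and $1\le j\le2^b$. Its signal class consists of all vectors
$$e^{\mathrm i\theta}\Big(2\sqrt q,\ \frac\delta{\sqrt N}w_{1,j_1},\ \dots,\ \frac\delta{\sqrt N}w_{k,j_k},\ 0,\dots,0\Big).\tag{6}$$

At rate $r'$, the code retains the first coordinate and the first $k'$ blocks, where
$$k'=0\ \text{ if }r'\le r,\qquad k'=\min\{k,\lfloor r'/(2b)\rfloor\}\ \text{ if }r'>r.$$
A string uses $\lceil r'/2\rceil$ bits to specify $\theta$ on a uniform grid, and $k'b$ bits to specify $j_1,\dots,j_{k'}$. Other bits are ignored. The decoder returns (6) with the unretained blocks set to zero. The encoder returns the lexicographically first string whose codeword is nearest to its input.

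We claim that this family obeys the curve whenever all words satisfy $d/2\le\|w_{i,j}\|^2\le2d$. Let $F$ be the fraction of a signal's energy in the retained coordinates. The squared relative error is at most $1-F+F\pi^22^{-r'}$. Since $r'\ge8$, we have $\pi^22^{-r'}\le\delta(r')^2/2$. It is therefore enough that $F=1$ or
$$\frac F{1-F}\ge\frac{2q(r')}{\delta(r')^2}.\tag{7}$$

If $r'\le r$, the left side is at least $4q/(2\delta^2)$, so (7) holds. If $k'=k$, then $F=1$. The only remaining possibility is $r<r'<2bk$, which occurs only in case (a). There $q(r')\le r'/\Gamma\le1/32$ and $k'\ge r'/(4b)$, so
$$\frac F{1-F}\ge\frac{k'}{4k}\ge\frac{r'}{16kb}\ge\frac{4r'}\Gamma\ge4q(r').$$
This gives (7).

*Step 3: two runs.* Draw the words $w_{i,j}$ and further vectors $u_1,\dots,u_k$ independently from $\mathcal{CN}(0,I_d)$. Draw independent uniform indices $J_1,\dots,J_k\in\{1,\dots,2^b\}$. Call $(w_{i,j})$ the *null dictionary*. The *true dictionary* is obtained by replacing each $w_{i,J_i}$ with $u_i$. Put
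$$u=(u_1,\dots,u_k),\qquad x=(2\sqrt q,\ \delta u/\sqrt N,\ 0,\dots,0).$$
Then $x$ belongs to the class of the true dictionary.

Run the algorithm twice, with the same $A$, the same $y=|Ax|$ and the same random coins. The *true run* uses the codes of the true dictionary. The *null run* uses those of the null dictionary, and is stopped with output $0$ if it exceeds the budget. For $s\in\mathbb C^n$, let $s_i$ denote its $i$th block. Consider three events.

- **$E_1$:** All $w_{i,j}$ and $u_i$ have squared norm in $[d/2,2d]$. Moreover, for every $i$ and every unit $v\in\mathbb C^d$, some $j$ satisfies $\|w_{i,j}\|<\|u_i\|$ and $\operatorname{Re}v^*w_{i,j}\ge\sqrt b/16$.
- **$E_2$:** No string sent to a decoder or returned by an encoder in the null run selects the index $J_i$ in any block $i$.
- **$E_3$:** If $s$ is an encoder input or the output of the null run, then $|s_i^*u_i|\le\|s_i\|\sqrt b/16$ for all $i$.

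Lemma 4 gives $\mathbb P(E_1)\ge0.99$. The null run is independent of $(J_i)$, so $\mathbb P(E_2^c)\le k2^{c\ell-b}\le0.01$.

For $E_3$, condition on the $\sigma$-field of Lemma 6, the null dictionary and the coins. This fixes the whole null run. The null dictionary and the coins are independent of $(A,u)$, so they do not affect the conditional law of $u$. Lemma 6 and a union bound give
$$\mathbb P(E_3^c)\le0.03+4k(2^{c\ell}+1)e^{-c'b}\le0.04.$$
Here we used (4), with $c$ small and $C$ large.

*Step 4: the runs agree on $E_1\cap E_2\cap E_3$.* Suppose that they agree up to some call. If it is a decoder call, the answers agree by $E_2$. Otherwise it is an encoder call, with some input $s$.

For a fixed phase $\theta$, placing a word $w$ in a retained block $i$ adds
$$-\frac{2\delta}{\sqrt N}\operatorname{Re}(e^{\mathrm i\theta}s_i^*w)+\frac{\delta^2}N\|w\|^2$$
to the squared distance from $s$. Apply $E_1$ with $v=e^{-\mathrm i\theta}\hat s_i$, or with any unit $v$ if $s_i=0$. Together with $E_3$, it shows that some null word gives a strictly smaller value than $u_i$.

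Consequently, every true codeword that uses some $u_i$ is strictly farther from $s$ than the nearest null codeword. By $E_2$, the null answer has the same codeword in both dictionaries. The true minimizing strings are thus a subset of the null minimizing strings, and they include the first of these. The answers agree.

*Step 5: the error.* On the three events, the two runs have the same output $x^\sharp$. Let $x^\sharp_\circ\in\mathbb C^N$ consist of its $k$ blocks. By $E_3$, Cauchy–Schwarz, (4) and $\|u\|^2\ge N/2$,
$$|(x^\sharp_\circ)^*u|\le\|x^\sharp_\circ\|\sqrt{kb}/16\le\|x^\sharp_\circ\|\,\|u\|/64.$$
Hence $\operatorname{dist}(x^\sharp,x)\ge0.7\,\delta$, while $\|x\|^2\le4q+2\delta^2\le4$.

With probability at least $0.9$, the random instance therefore obeys the curve and the error is at least $\delta\|x\|/3$. The instance is independent of $A$ and the coins, so averaging yields a fixed instance with the stated property. ∎

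## IV. Discussion of our assumptions

**Nearest-codeword encoding.** Theorem 1 tolerates an inexact encoder. Normalize $\|x\|=1$, and suppose only that
$$\|s-\mathcal P_r(s)\|^2\le\min_{z\in\mathcal C_r}\|s-z\|^2+\beta_r^2\qquad\text{for all }s.$$
Replace $\delta$ by any curve $\tilde\delta$ with $\tilde\delta(r)^2\ge\min\{1,\delta(r)^2+\beta_r^2\}$. In Lemma 2, the maximum of $S$ is now attained up to $\beta_r^2$, and the smaller value of $q(r)$ absorbs this loss. The bound on $\operatorname{dist}(x_0,x)$ and the conclusion of Lemma 3 each gain a term $\beta_R$. So Theorem 1 holds for $\tilde\delta$, with $8\varepsilon$ in place of $6\varepsilon$.

**Gaussian measurements.** The term $M(\ell)$ disappears if the matrix may be designed, by the familiar device of recovering linear measurements first; compare [19]. The magnitudes measured with the vectors $a_l$, $a_l+a_1$ and $a_l+\mathrm ia_1$ determine $Ax'$ by polarization, where $x'$ is a phase rotation of $x$. The map $z\mapsto z+A^*(Ax'-Az)/m$ has mean exactly $x'$. The proof of Lemma 3 then gives contraction from any starting codeword, so $O(r(\varepsilon))$ measurements suffice. Within its stated range, Theorem 2(b) shows that no design made without reference to the code improves this order.

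**The hard codes.** Every codeword in Step 2 is the reconstruction of some signal in the class. Thus $\mathcal C_r=\mathcal P_r(\mathcal Q)$, as in the definition of [1], and the lower bound does not rely on unused codewords. The condition $\delta(r)\ge2^{-r/5}$ serves only to leave room for coding the global phase.

**What is not covered.** Theorem 2 concerns the worst family that obeys a curve. It does not limit algorithms that exploit the internal structure of a particular code. It also leaves the range between $n/\log^2n$ and $n$ open; $O(n)$ measurements suffice with no code at all [20]. Finally, we do not prove that $M(\ell)$ is necessary when $\min\{\Gamma(\ell),n\}<\ell\log n$.

## V. Proofs

### A. Preliminaries

We use four standard facts. The first three follow from Bernstein's inequality, a net argument and the Chernoff bound [21]. The fourth is a case of the Brascamp–Lieb inequality [22].

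**(F1)** Let $X_1,\dots,X_m$ be i.i.d. complex variables. Suppose that $|X_l|$ is bounded by a sum of at most two terms $|gg'|$, where $g$ and $g'$ are possibly dependent $\mathcal{CN}(0,1)$ variables. Then, for $0<t\le1$,
$$\mathbb P\Big(\Big|\frac1m\sum_lX_l-\mathbb EX_1\Big|>t\Big)\le4e^{-c'mt^2}.$$

**(F2)** If $p\le p'$, the singular values of a $p\times p'$ Gaussian matrix lie within $C'(\sqrt p+t)$ of $\sqrt{p'}$, with probability at least $1-2e^{-t^2}$.

**(F3)** If $w\sim\mathcal{CN}(0,I_d)$, then $\mathbb P(\|w\|^2\notin[d/2,2d])\le2e^{-d/6}$.

**(F4)** If $\xi$ has density proportional to $e^{-U}$ on $\mathbb R^p$ and $\nabla^2U\succeq I/2$, then $\operatorname{Var}\phi(\xi)\le2\,\mathbb E\|\nabla\phi(\xi)\|^2$ for smooth $\phi$.

In Lemmas 1–3, $\|x\|=1$ and $A$ is Gaussian.

### B. The power step

**Lemma 1.** *Let $C_0$ be a large absolute constant. Suppose that $\gamma_R\le1$ and $m\ge C\ell$. With probability at least $1-2^{-\ell-1}$, we have $|\nu-1|\le\eta$ and*
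$$|\hat v^*(Y-xx^*)\hat z|\le\gamma_r$$
*for all $\ell\le r\le R$ and all nonzero codewords $v,z$ of rate at most $r$.*

*Proof.* We have $\mathbb E[a_la_l^*\mid y]=I+(y_l^2-1)xx^*$, and the $y_l^2$ are independent standard exponential variables. Hence
$$\mathbb EY=\mathbb E|y_1^2-y_2^2|\;xx^*=xx^*.$$
There are at most $4^{r+1}$ pairs of codewords of rate at most $r$. By (F1), the second assertion fails with probability at most
$$\sum_{r\ge\ell}4^{r+2}e^{-c'C_0^2r/2}\le2^{-\ell-2}.$$
Applying (F1) to $y_l^2$ gives the first assertion. ∎

**Lemma 2.** *On the event of Lemma 1, let $z$ be a nonzero codeword of rate $j$, and let $j,r\in[\ell,R]$ and $p$ satisfy (2). Then, for some $\lambda\in\Lambda$, the candidate $z'=\mathcal P_r(\lambda Y\hat z)$ is accepted and $\sigma(z')\ge(1-7\eta)q(r)$.*

*Proof.* Write $q=q(r)$ and $\rho=\rho(z)$. Condition (2) gives $q>0$, $\rho\ge m^{-1/2}$ and $\gamma_r\le\eta q$. In particular, some $\lambda\in\Lambda$ satisfies
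$$\mu:=\lambda\rho\in[1+\eta,(1+\eta)^2].$$
Let $x'\in\mathcal Q$ be the phase rotation of $x$ with $xx^*\hat z=\rho x'$. Then $s=\lambda Y\hat z$ equals $\mu(x'+e)$, where
$$|e^*v|\le\eta\sqrt q\,\|v\|\qquad\text{for all }v\in\mathcal C_r.$$

The codeword $z'$ maximizes $S(v)=2\operatorname{Re}s^*v-\|v\|^2$ over $\mathcal C_r$. For $\tilde x=\mathcal P_r(x')$, the distortion bound reads $2\operatorname{Re}x'^*\tilde x\ge q+\|\tilde x\|^2$. Therefore
$$S(z')\ge S(\tilde x)\ge\mu q+\eta\|\tilde x\|^2-2\mu\eta\sqrt q\,\|\tilde x\|\ge\mu q-\mu^2\eta q\ge\mu^2(1-3\eta)q.$$
This is positive, so $z'\ne0$. On the other hand,
$$S(z')\le2\mu\big(\rho(z')+\eta\sqrt q\big)\|z'\|-\|z'\|^2\le\mu^2\big(\rho(z')+\eta\sqrt q\big)^2.$$
Thus $\rho(z')\ge(1-3\eta)\sqrt q$. It follows that
$$\sigma(z')\ge(1-6\eta)q-\gamma_r\ge(1-7\eta)q\ge2\gamma_r.\qquad∎$$

### C. The gradient step

**Lemma 3.** *There are absolute constants $c_1\le1/2$ and $c_2$ such that the following holds if $R\le c_2m$. With probability at least $1-4e^{-c_2m}$, every $z\in\mathcal C_R$ with $\operatorname{dist}(z,x)\le c_1$ satisfies*
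$$\operatorname{dist}(\mathcal P_R(\Phi(z)),x)\le\tfrac12\operatorname{dist}(z,x)+3\delta(R).$$

*Proof.* Fix such a $z$. Let $x'$ be the phase rotation of $x$ nearest to $z$, and put $h=x'-z$. Then $h^*\hat z$ is real and $\|z\|\ge1/2$.

Let $a\sim\mathcal{CN}(0,I_n)$ and $\omega=\operatorname{sgn}(a^*z)$. We have
$$0\le|a^*x'|-|a^*z|-\operatorname{Re}(\bar\omega\,a^*h)\le\frac{|a^*h|^2}{2|a^*z|}.\tag{8}$$
Decomposing $a$ along $\hat z$ and its orthogonal complement gives
$$\mathbb E\big[\operatorname{Re}(\bar\omega\,a^*h)\,\omega a\big]=\tfrac12\mathbb E[aa^*h]+\tfrac12\mathbb E[\omega^2(h^*a)a]=\tfrac12(I+\hat z\hat z^*)h.$$
The inverse of $\frac12(I+\hat z\hat z^*)$ is $2I-\hat z\hat z^*$. Since $\mathbb E|a^*\hat z|^{-3/2}<\infty$, Hölder's inequality bounds the contribution of the remainder in (8). We obtain
$$\|\mathbb E\Phi(z)-x'\|\le C'\|h\|^2.$$

Next, $\big|y_l-|a_l^*z|\big|\le|a_l^*h|$. For a fixed unit $v$, (F1) therefore gives $|v^*(\Phi(z)-\mathbb E\Phi(z))|\le\|h\|/8$, except with probability $4e^{-c'm}$. Take a union bound over $z\in\mathcal C_R$ and the normalized differences $v$ of two codewords. There are at most $2^{3R}$ choices. For small $c_1$ and $c_2$, we get, with the stated probability,
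$$|v^*(\Phi(z)-x')|\le\|h\|/4\qquad\text{for all such }z,v.$$

Let $z^+=\mathcal P_R(\Phi(z))$ and $\tilde x=\mathcal P_R(x')$. Since $z^+$ is a nearest codeword,
$$\|z^+-\tilde x\|^2\le2\operatorname{Re}\,(z^+-\tilde x)^*(\Phi(z)-\tilde x)\le2\|z^+-\tilde x\|\big(\|h\|/4+\delta(R)\big).$$
The triangle inequality finishes the proof. ∎

### D. Random dictionaries

**Lemma 4.** *Under (4), with $\ell\ge C\log n$, we have $\mathbb P(E_1)\ge0.99$.*

*Proof.* The hypothesis $C\log n\le\ell\le n$ of Theorem 2 lets us take $n$ large. By (F3) and $d\ge32b$, the norm condition fails with probability at most $2k(2^b+1)e^{-5b}\le1/n$.

Let $G$ be the distribution function of $\|w\|^2$ for $w\sim\mathcal{CN}(0,I_d)$. Each $G(\|u_i\|^2)$ is uniform on $[0,1]$. With probability at least $1-1/n$, all $k$ of them are at least $n^{-2}$. Condition on such a $u$. Then
$$\mathbb P\big(d/2\le\|w\|^2<\|u_i\|^2\big)\ge\frac1{2n^2}.$$

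Put $t=\sqrt{b/(32d)}$. For a fixed unit $v$, the phase of $v^*\hat w$ is uniform and independent of its modulus. Hence
$$\mathbb P(\operatorname{Re}v^*\hat w\ge t)\ge\tfrac13\mathbb P(|v^*\hat w|\ge2t)=\tfrac13(1-4t^2)^{d-1}\ge\tfrac13e^{-b/4}.$$
The norm and direction of $w$ are independent. The probability that none of the $2^b$ words of block $i$ has both properties is therefore at most
$$\exp\big(-2^be^{-b/4}/(6n^2)\big)\le e^{-n^3}.$$

Take a union bound over $i$ and a $(t/2)$-net of the unit sphere, of size at most $(1+4/t)^{2d}\le e^{n^2}$. For every $i$ and every unit $v$, we obtain a word with $\|w_{i,j}\|<\|u_i\|$ and
$$\operatorname{Re}v^*w_{i,j}\ge\tfrac t2\sqrt{d/2}=\sqrt b/16.\qquad∎$$

### E. Concentration of the posterior

Given the magnitudes, the missing phases form a weakly interacting spin system. The next lemma controls its mean and its tails, using the auxiliary Gaussian field of [17]. The weights in the bound on the mean keep logarithmic factors out of the term $\Gamma(r)/q(r)$.

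We identify $\mathbb C^m$ with $\mathbb R^{2m}$, with inner product $\langle w,\zeta\rangle=\operatorname{Re}w^*\zeta$.

**Lemma 5.** *Let $t_1,\dots,t_m>0$, $D=\operatorname{diag}(t_l^2)$ and $\tau=\|D\|$. Let $K\succeq0$ satisfy $\tau\|K\|\le1/2$. Suppose that $\zeta$ has density proportional to*
$$\exp\big(\tfrac12\langle\zeta,K\zeta\rangle+\langle f,\zeta\rangle\big)$$
*with respect to the uniform measure on $\{\zeta:|\zeta_l|=t_l\text{ for all }l\}$. Then*
$$\|\mathbb E\zeta\|\le2\|Df\|,\qquad\mathbb Ee^{\langle w,\zeta-\mathbb E\zeta\rangle}\le e^{\tau\|w\|^2}\quad\text{for all }w.$$

*Proof.* Let $\xi=K^{1/2}\zeta+g$, where $g$ is an independent standard Gaussian vector in $\mathbb R^{2m}$. The joint density of $(\xi,\zeta)$ is proportional to
$$\exp\big(-\tfrac12\|\xi\|^2+\langle f+K^{1/2}\xi,\zeta\rangle\big).$$
Given $\xi$, the coordinates $\zeta_l$ are independent. So $V=\operatorname{Cov}(\zeta\mid\xi)$ is block diagonal, and its $l$th $2\times2$ block has norm at most $t_l^2$. In particular, $\|Vw\|\le\|Dw\|$.

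The negative log-density of $\xi$ has Hessian $I-K^{1/2}VK^{1/2}\succeq I/2$. The function $\phi_w(\xi)=\langle w,\mathbb E[\zeta\mid\xi]\rangle$ has gradient $K^{1/2}Vw$. By (F4),
$$\operatorname{Var}\phi_w\le2\|K\|\,\|Dw\|^2\le\|Dw\|^2/\tau.$$
The law of total covariance and Cauchy–Schwarz now give
$$|\langle w',\operatorname{Cov}(\zeta)w\rangle|\le\|w'\|\,\|Dw\|+\|Dw'\|\,\|Dw\|/\tau\le2\|w'\|\,\|Dw\|.\tag{9}$$

This holds for every $f$. As a function of $f$, the log-partition function has gradient $\mathbb E\zeta$ and Hessian $\operatorname{Cov}(\zeta)$. Its gradient vanishes at $f=0$, by the symmetry $\zeta\mapsto-\zeta$. Integrating (9) along the segment from $0$ to $f$ proves the first claim. The second follows from Taylor's theorem and $\|\operatorname{Cov}(\zeta)\|\le2\tau$. ∎

**Lemma 6.** *In either case of Theorem 2, there are a $\sigma$-field $\mathcal F$ and an event $\mathcal G\in\mathcal F$ with the following properties. The field is generated by functions of $(A,u)$, the pair $(A,y)$ is $\mathcal F$-measurable, and $\mathbb P(\mathcal G)\ge0.97$. On $\mathcal G$, for every $i$ and every unit $v\in\mathbb C^d$,*
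$$\mathbb P\big(|v^*u_i|>\sqrt b/16\ \big|\ \mathcal F\big)\le4e^{-c'b}.$$
*The constant $c'$ does not depend on the constants $c,C$ of Theorem 2, provided that $c$ is small and $C$ is large.*

*Proof.* Write
$$\zeta:=Ax/\delta=h+Bu.$$
Here $h$ is $2\sqrt q/\delta$ times the first column of $A$. The matrix $B=[B_1,\dots,B_k]$ consists of the next $N$ columns divided by $\sqrt N$. Put $\bar u=\mathbb E[u\mid\mathcal F]$. It suffices to prove two statements on $\mathcal G$:

1. $\|\bar u_i\|\le\sqrt b/32$ for all $i$.
2. Conditionally on $\mathcal F$, the real and imaginary parts of $v^*(u_i-\bar u_i)$ are sub-Gaussian with an absolute constant.

*Case (b).* Let $\mathcal F$ be generated by $A$ and $Bu$. Then $\bar u$ is the projection of $u$ onto the range of $B^*$. So $\mathbb E\|\bar u\|^2\le m\le128c\,b$, and Markov's inequality gives statement 1. The vector $u-\bar u$ is conditionally Gaussian with covariance at most $I$, which gives statement 2.

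*Case (a).* Let $\mathcal F$ be generated by $A$ and $y$. Put $\Sigma=BB^*$, $D=\operatorname{diag}(|\zeta_l|^2)$ and $\tau=\|D\|$. For an absolute $C'$, the following $\mathcal F$-measurable bounds hold together with probability at least $0.98$:
$$\|\Sigma^{-1}-I\|\le C'\sqrt{\frac mN},\qquad\max_i\|B_i\|^2\le\frac{C'}{\log n},\tag{10}$$
$$\tau\le C'\log n,\qquad\|h\|^2+\|Dh\|^2\le C'mq.\tag{11}$$
The bounds (10) follow from (F2), since $(m+d)/N=m/N+1/k=O(1/\log n)$. For (11), note that $4q/\delta^2\le8q\le4$. Given $u$, the $\zeta_l$ are centered complex Gaussians of variance at most $4+\|u\|^2/N$, which gives the bound on $\tau$. Cauchy–Schwarz gives $\mathbb E[(1+|\zeta_l|^4)|h_l|^2]=O(q)$, and Markov's inequality gives the last bound.

Since $m\le cn/\log^2n$, these bounds imply
$$\|\Sigma^{-1}\|\le2,\qquad\tau\|\Sigma^{-1}-I\|\le1/8.$$

Given $A$, we have $\zeta\sim\mathcal{CN}(h,\Sigma)$. Conditioning further on $y$ fixes the moduli $|\zeta_l|$, and hence fixes $\|\zeta\|$. In polar coordinates, the conditional law of $\zeta$ is therefore that of Lemma 5, with
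$$K=2\big(\|\Sigma^{-1}\|I-\Sigma^{-1}\big),\qquad f=2\Sigma^{-1}h.$$
The lemma applies because $\|K\|\le4\|\Sigma^{-1}-I\|$. Writing $\bar\zeta=\mathbb E[\zeta\mid\mathcal F]$, it gives
$$\|\bar\zeta\|\le4\|Dh\|+4\tau\|\Sigma^{-1}-I\|\,\|h\|=O(\sqrt{mq}).$$

Now decompose
$$u=B^*\Sigma^{-1}(\zeta-h)+u^\perp,\tag{12}$$
where $u^\perp$ is the projection of $u$ onto $\ker B$. Given $A$, the vector $u^\perp$ is a centered Gaussian with covariance at most $I$, and is independent of $\zeta$. Hence
$$\bar u=B^*\Sigma^{-1}(\bar\zeta-h),\qquad\|\bar u\|^2=O(mq).$$

For any unitary $U$, the map $(B,u)\mapsto(BU^*,Uu)$ preserves the joint law. It fixes $h$, $\Sigma$ and $y$, and sends $\bar u$ to $U\bar u$. So when $\bar u\neq0$, its direction is uniform. By (F3), with probability at least $0.99$,
$$\|\bar u_i\|^2\le4\|\bar u\|^2/k\qquad\text{for all }i.\tag{13}$$
Let $\mathcal G$ be the event that (10), (11) and (13) hold. On $\mathcal G$, (5) gives $\|\bar u_i\|^2=O(mq/k)=O(cb)$. This is statement 1 when $c$ is small.

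Finally, (12) gives
$$v^*(u_i-\bar u_i)=(\Sigma^{-1}B_iv)^*(\zeta-\bar\zeta)+v^*u_i^\perp.$$
The two terms are conditionally independent, and the second is Gaussian with variance at most one. By Lemma 5, the real and imaginary parts of the first are sub-Gaussian with variance proxy $2\tau\|\Sigma^{-1}B_iv\|^2$. This is $O(1)$ by (10) and (11), which proves statement 2. ∎

## VI. Conclusions

With unlimited computation, the guarantee for compression-based phase retrieval depends only on the high-rate slope of the distortion–rate curve. With limited black-box access, the low rates matter as well. MR-COPER needs no initial point and succeeds for every family of nearest-codeword codes with $O(\ell+M(\ell)+r(\varepsilon))$ Gaussian measurements. Under the conditions of Corollary 2, and below order $n/\log^2n$, no algorithm with $2^{c\ell}$ calls improves this by more than a constant factor in the worst case. For the curve $2^{-r/\kappa}$, in the range of Corollary 3, this establishes the quadratic cost anticipated in [1] for black-box algorithms without an initial point. The exact constants, and the range $n/\log^2n\lesssim m\lesssim n$, are not settled here.
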